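\documentclass[letterpaper,10pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}

\title{Termination of Atom Extraction in Value-Exact\\ Sparse Moment Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse moment relaxation can return the exact optimal value while its clique blocks contain atoms that belong to no global minimizer. We ask whether raising the relaxation order repairs this.
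We consider sums of squares with a single real zero, minimized over a box. For these problems every relaxation is value exact, and the dense hierarchy always reaches rank one.
We prove that a connected cover with the running intersection property retains this guarantee if and only if it is a single clique or a star of two-variable cliques.
In general, it is undecidable whether a boundary block ever has rank one over the optimal face, whether a clique block of maximum rank ever becomes flat or simplicially regular, and whether a given non-extendable atom ever disappears.
This holds with cliques of at most five variables, and also for quartic objectives on a fixed cover. Consequently, the order needed for extraction has no computable bound.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The moment hierarchy of \citet{lasserre2001} is used both to bound the minimum of a polynomial optimization problem and to find a point that attains it. Its correlatively sparse version~\citep{waki2006,lasserre2006} has one moment block for each clique of variables, so a minimizer has to be read from local information.

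\citet{sun2026} recently identified when one block suffices. If the relaxation is value exact and a block of maximum rank over the optimal face is simplicially regular, then one of its atoms extends to a global minimizer. If the block on the boundary of the clique has rank one over that face, then every atom of a locally feasible representation extends. Sun also gives a value-exact relaxation of order two with a non-extendable atom. These results concern one fixed order. The usual response to a failed rank test is to increase the order, and we study whether this response must eventually succeed.

\paragraph{Problem statement.}
To separate extraction from convergence of the bounds, we work with problems whose value and minimizer are not in doubt. Given cliques $\Delta_1,\ldots,\Delta_p$ covering $[n]$ and finite sets of \emph{residuals} $H_\ell\subset\R[x_{\Delta_\ell}]$, consider
\begin{equation}
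 f^\star=\min_{x\in[-1,1]^n}f(x),\qquad
 f=\sum_{\ell=1}^p\sum_{h\in H_\ell}h^2,\qquad
 \{x\in\R^n:f(x)=0\}=\{0\}.
 \label{eq:ls}
\end{equation}
We call~\eqref{eq:ls}, including its last condition, a \emph{least-squares problem}. Its sparse relaxation is value exact at every admissible order. We say that \emph{extraction terminates} if, at some order, all clique blocks have rank one over the whole optimal face.

\paragraph{Extraction guarantees.}
With a single clique, extraction always terminates. This follows from the real Nullstellensatz, as shown by \citet{llr2008}; see \citet{nie2013} and \citet{baldi2025} for general constraints. For several cliques, \citet{lasserre2006}, \citet{nie2026}, and \citet{fantuzzi2025} give rank conditions under which local atoms can be assembled. Under the running intersection property (RIP), the first moments also converge to the unique minimizer~\citep{lasserre2006}. One might therefore expect RIP to preserve the dense guarantee.

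\begin{quote}\itshape
If a sparse relaxation is already value exact and the minimizer is unique, does a sufficiently high order remove the non-extendable atoms, and can that order be bounded in advance?
\end{quote}

\paragraph{Contributions.}
Both parts have negative answers. Our main observation is that the polynomials exchanged across clique boundaries can be forced to have lowest-order terms of odd degree. This turns inequalities between them into linear functional equations, which can simulate a computer.
\begin{enumerate}[label=(\Roman*),leftmargin=*]
\item \textbf{A classification of the covers that guarantee extraction.} On a connected RIP cover, extraction terminates for every least-squares problem exactly when the cover is a single clique or a star of two-variable cliques (Theorem~\ref{thm:classification}). Every other such cover contains one of three obstructions on four variables.
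\item \textbf{Termination is undecidable.} From a Turing machine we construct a least-squares problem with RIP. If the machine halts, extraction terminates. If not, a boundary block is positive definite at some optimal solution of every order (Theorem~\ref{thm:main}). We can arrange either that all cliques have at most five variables, or that the objective is quartic and the cover is a fixed one with four cliques.
\item \textbf{The fate of a single atom is undecidable.} A simplicially regular block of maximum rank two can carry the same non-extendable atom at every order. No algorithm decides whether this happens (Corollary~\ref{cor:undecidable}).
\end{enumerate}
The results in (II) and (III) remain true if every clique is required to carry a true probability measure. They are caused by matching finitely many moments on the overlaps, so stronger local positivity constraints do not remove them.

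\paragraph{Paper organization.}
We set up the relaxation and two basic tools in \S\ref{sec:prelim}, and give a motivating example in \S\ref{sec:example}. We classify covers in \S\ref{sec:classification}. In \S\ref{sec:transfer}, we convert functional equations into extraction problems, and in \S\ref{sec:undecidable} we prove undecidability. Appendix~\ref{app:related} discusses earlier work and the origins of the ideas we use.

\paragraph{Notation.}
We write $[n]=\{1,\ldots,n\}$, $\N=\{0,1,\ldots\}$, and $\R[x_J]_k$ for the polynomials of degree at most $k$ in the variables indexed by $J$. We identify sets of indices with sets of variables. The vector $\one$ has all entries one, and $u\circ u$ is the entrywise square of $u$. SOS stands for sum of squares.

\section{Sparse relaxations and their optimal faces}
\label{sec:prelim}

In this section, we recall the relaxation (\S\ref{subsec:relaxation}). We then give one tool for proving termination (\S\ref{subsec:null}) and one for refuting it (\S\ref{subsec:diffuse}).

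\subsection{The optimal face}
\label{subsec:relaxation}

Assign the constraint $1-x_j^2\geq0$ to each clique that contains $x_j$, and let $\kappa_0$ be the largest degree of a residual. For $\kappa\geq\kappa_0$, the relaxation of order $\kappa$ minimizes $L(f)$ over the linear functionals $L$ on $\sum_\ell\R[x_{\Delta_\ell}]_{2\kappa}$ such that $L(1)=1$ and, for every $\ell$,
\begin{equation}
 L(q^2)\geq0\quad(q\in\R[x_{\Delta_\ell}]_\kappa),\qquad
 L(x_j^2q^2)\leq L(q^2)\quad(j\in\Delta_\ell,\ q\in\R[x_{\Delta_\ell}]_{\kappa-1}).
 \label{eq:feasible}
\end{equation}
Its value is $f^\star=0$, and its optimal face is
\[
 \F_\kappa=\{L\text{ feasible}:L(h^2)=0\text{ for every residual }h\}.
\]
For $J$ contained in a clique and $t\leq\kappa$, the block $M_t^J(L)$ is the matrix of the quadratic form $q\mapsto L(q^2)$ on $\R[x_J]_t$. Evaluation at a point $a$ has the block $A_t^J(a)$. Since $\F_\kappa$ is convex and contains evaluation at the origin, extraction terminates exactly when some $\F_\kappa$ consists of this functional alone.

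We use the terminology of \citet{sun2026}. The \emph{boundary} $B_\Delta$ of a clique consists of its variables that occur in another clique. A block is \emph{simplicially regular} if its minimal face in the cone of positive semidefinite moment matrices is generated by linearly independent matrices $A_\kappa^J(a_i)$. The points $a_i$ are its \emph{atoms}. An atom is \emph{globally extendable} if it is the projection of a minimizer, which for~\eqref{eq:ls} means that it is zero. A clique block is \emph{flat} at $t\in[\kappa]$ if $\operatorname{rank}M_t^\Delta=\operatorname{rank}M_{t-1}^\Delta$. A cover satisfies RIP if, in some ordering, each clique meets the union of its predecessors inside a single predecessor.

\subsection{Null polynomials}
\label{subsec:null}

\begin{definition}[Null polynomial]
A polynomial $q$ in the variables of one clique is \emph{null} if $L(q^2)=0$ for all $L\in\F_\kappa$ and all sufficiently large $\kappa$.
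\end{definition}

Every residual is null. The following lemma applies the argument of \citet{llr2008} one clique at a time.

\begin{lemma}[Propagation of null polynomials]
\label{lem:null}
Let $J$ be contained in a clique.
\begin{enumerate}[label=(\alph*)]
\item If $q\in\R[x_J]$ vanishes at the common real zeros of null polynomials $q_1,\ldots,q_r\in\R[x_J]$, then $q$ is null.
\item If a sum of squares of clique polynomials equals a sum of null polynomials, then each squared polynomial is null. The terms may belong to different cliques.
\item Extraction terminates if and only if every variable is null.
\end{enumerate}
\end{lemma}

\begin{proof}
If $q$ is null and $g$ belongs to the same clique, the Cauchy--Schwarz inequality gives $L(qg)=0$ on $\F_\kappa$ for large $\kappa$. Taking $g=1$ proves (b), and shows that $q$ is null whenever $q^2$ is.

For (a), the real Nullstellensatz~\citep{bcr1998} gives $q^{2m}+\sigma=\sum_ig_iq_i$ in $\R[x_J]$ with $\sigma$ SOS. After multiplication by an even power of $q$, we may assume that $m$ is a power of two. Then $q^m$ is null, and repeated halving of the exponent shows that $q$ is null.

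For (c), suppose that $L(x_j^2)=0$ for all $j$. By~\eqref{eq:feasible}, every nonconstant clique monomial of degree at most $\kappa$ lies in the kernel of its block, so all nonconstant moments vanish. The converse holds because truncating an optimal functional to a lower order preserves optimality.
\end{proof}

\subsection{Diffuse boundary moments}
\label{subsec:diffuse}

Let $C\subset\R^d$ be a compact set with nonempty interior that contains the origin, and put
\[
 \mathcal B_\kappa(C)=\operatorname{conv}\bigl\{(a^\alpha)_{1\leq|\alpha|\leq2\kappa}:a\in C\bigr\}.
\]
This set has nonempty interior, because no nonconstant polynomial is constant on $C$.

\begin{definition}[Diffuse functional]
A functional with $L(1)=1$ is \emph{diffuse} over $C$ in a group $a$ of $d$ variables if $(L(a^\alpha))_{1\leq|\alpha|\leq2\kappa}$ lies in the interior of $\mathcal B_\kappa(C)$.
\end{definition}

In that case, for every compactly supported probability measure $\nu'$ on $\R^d$ and all small $\theta>0$, the moments of $a$ through degree $2\kappa$ are those of
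\begin{equation}
 (1-\theta)\nu+\theta\nu'\qquad\text{for some probability measure $\nu$ on $C$}.
 \label{eq:mixing}
\end{equation}
Choosing $\nu'$ uniform on a ball in $C$ gives a representing measure on $C$ whose support has nonempty interior. In particular, $M_\kappa^a(L)\succ0$.

\begin{lemma}[Boundary alternative]
\label{lem:alternative}
Let $a_1,\ldots,a_N$ be disjoint groups of $d$ variables. Let $\mathcal M$ be a convex set of linear functionals with $L(1)=1$, defined on a space of polynomials containing each $\R[a_j]_{2\kappa}$. Assume that $\mathcal M$ contains evaluation at the origin. Then either some $L\in\mathcal M$ is diffuse over $C$ in every $a_j$, or there are $p_j\in\R[a_j]_{2\kappa}$, not all zero, with
\begin{equation}
 p_j(0)=0,\qquad p_j\geq0\text{ on }C,\qquad
 L(p_1+\cdots+p_N)\leq0\quad(L\in\mathcal M).
 \label{eq:messages}
\end{equation}
\end{lemma}

\begin{proof}
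If the first case fails, a hyperplane separates the moment vectors of $\mathcal M$ from $\mathcal B_\kappa(C)^N$. Both sets contain zero, so the hyperplane passes through zero. Its coefficients define polynomials $p_j$ without constant terms, whose sum is nonnegative on $C^N$ and has nonpositive value under every $L\in\mathcal M$. Setting all groups but one to zero gives $p_j\geq0$ on $C$.
\end{proof}

\section{A motivating example}
\label{sec:example}

Extraction can already fail on a chain of three cliques with scalar overlaps.

\begin{example}[Path]
\label{ex:path}
On the cliques $\{u,a\}$, $\{a,b\}$, and $\{b,v\}$, let
\[
 f=(a-u^2)^2+\bigl((a+b)(2a+b)\bigr)^2+(b-v^2)^2.
\]
A zero of $f$ has $a,b\geq0$, and the middle term then forces $a=b=0$. Hence this is a least-squares problem with $\kappa_0=2$.
\end{example}

\begin{proposition}
\label{prop:path}
For every $\kappa\geq2$, Example~\ref{ex:path} has an optimal solution that is diffuse over $[0,1]$ in $a$ and in $b$. Both of its overlap blocks are positive definite.
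\end{proposition}

\begin{proof}
Let $\mathcal M$ consist of the probability measures on $\{(a,b)\in[-1,1]^2:(a+b)(2a+b)=0\}$. Suppose that $p_1,p_2$ satisfy~\eqref{eq:messages} with $C=[0,1]$. For small $|s|$,
\[
 p_1(s)+p_2(-s)\leq0,\qquad p_1(s)+p_2(-2s)\leq0.
\]
Let $k\geq1$ be the lowest degree occurring in either polynomial. The corresponding coefficients $c_1,c_2$ are nonnegative and not both zero. If $k$ is even, then $c_1+c_2\leq0$. If $k$ is odd, both signs of $s$ together give $c_1=c_2$ and $c_1=2^kc_2$. Each case is a contradiction.

Lemma~\ref{lem:alternative} therefore gives a measure on the middle clique that is diffuse in $a$ and in $b$. Represent the moments of $a$ and of $b$ by measures on $[0,1]$, and lift these to the outer cliques by $u=\sqrt a$ and $v=\sqrt b$. The three measures define an element of $\F_\kappa$.
\end{proof}

Diffuse moments leave room for an atom at a point that is far from the minimizer. The next lemma displays such an atom in a block of rank two.

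\begin{lemma}[Attaching a two-point clique]
\label{lem:ghost}
Let $a$ be a variable of a least-squares problem. Add two variables $z,z'$, the cliques $\{a,z\}$ and $\Delta_*=\{z,z'\}$, and the residuals $z^2-z$, $z(1+a)$, and $z'-z$. The result is a least-squares problem, and RIP is preserved. Each of its optimal blocks on $\Delta_*$ is simplicially regular and has the form
\begin{equation}
 (1-\theta)A_\kappa^{\Delta_*}(0,0)+\theta A_\kappa^{\Delta_*}(1,1),\qquad\theta\in[0,1].
 \label{eq:two-point}
\end{equation}
If extraction terminates for the original problem, then $\theta=0$ at all large orders. If the original problem has an optimal solution of order $\kappa\geq2$ that is diffuse over $[0,1]$ in $a$, then $\theta>0$ occurs at order $\kappa$.
\end{lemma}

\begin{proof}
At a zero of the new objective, $a=0$ forces $z=z'=0$. Placing the new cliques last preserves RIP.

By~\eqref{eq:feasible}, the kernel of an optimal block on $\Delta_*$ contains the multiples of $z^2-z$ and $z'-z$ of degree at most $\kappa$. Thus every nonconstant monomial of degree at most $\kappa$ is congruent to $z$ modulo the kernel. A positive semidefinite moment matrix with these relations is determined by $L(1)$ and $L(z)=L(z^2)\in[0,L(1)]$. Such matrices form a face generated by the two evaluations in~\eqref{eq:two-point}. This gives both the formula and simplicial regularity.

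If $a$ is null, then so is $z$ by Lemma~\ref{lem:null}(a). In the diffuse case, apply~\eqref{eq:mixing} with $\nu'=\delta_{-1}$, and use the measure $(1-\theta)\,\nu\otimes\delta_0+\theta\,\delta_{(-1,1)}$ on $\{a,z\}$.
\end{proof}

Applied to Example~\ref{ex:path}, this gives a quartic problem in six variables for which the non-extendable atom $(1,1)$ appears in the block of maximum rank at every order.

\section{Covers on which extraction always terminates}
\label{sec:classification}

In this section, we consider RIP covers in which no clique contains another. These are exactly the families of maximal cliques of chordal graphs~\citep{beeri1983}, where two variables are adjacent when they share a clique. Different components of the graph give independent relaxations, so we assume that it is connected. A \emph{star} is a cover $\{x_0,x_1\},\ldots,\{x_0,x_p\}$ with $p\geq2$.

\begin{theorem}[Classification of covers]
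\label{thm:classification}
If the cover is a single clique or a star, extraction terminates for every least-squares problem. On every other connected RIP cover without nested cliques, there is a least-squares problem for which it does not terminate.
\end{theorem}

\subsection{Termination on a star}

We use two classical results. Witt's theorem~\citep{witt1937} states that a nondegenerate quadratic form of dimension at least three over $\R(x_0)$ is isotropic if it is indefinite for all but finitely many real values of $x_0$. Such a form then represents every element of $\R(x_0)$. The Positivstellensatz~\citep[\S4.4]{bcr1998} states that a polynomial $g$ nonnegative on a real algebraic set satisfies $\sigma g=g^{2m}+\tau$ on that set, for some $m\in\N$ and SOS polynomials $\sigma,\tau$.

\begin{proposition}
\label{prop:star}
Extraction terminates for every least-squares problem on a star.
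\end{proposition}

\begin{proof}
Let $V_j\subset\R^2$ be the real zero set of $H_j$, let $I_j$ be its vanishing ideal, and let $X_j$ be its projection to the $x_0$-axis. All elements of $I_j$ are null. Uniqueness of the zero of $f$ gives
\begin{equation}
 X_1\cap\cdots\cap X_p=\{0\},\qquad V_j\cap\{x_0=0\}=\{(0,0)\}.
 \label{eq:star}
\end{equation}

\emph{An identity in the shared variable.} Each $X_j$ is a finite union of points and intervals. Choose a nonzero $g_j\in\R[x_0]$ that is nonnegative on $X_j$ and negative at all but finitely many points outside $X_j$. By~\eqref{eq:star}, Witt's theorem applies to the diagonal form $\langle1,g_1,\ldots,g_p\rangle$, so this form represents $-1$. Clearing denominators gives polynomials in $x_0$ with
\begin{equation}
 r^2+r_0^2+\sum_{j=1}^pg_jr_j^2=0,\qquad r\neq0.
 \label{eq:witt}
\end{equation}

\emph{Local sums of squares.} By~\eqref{eq:star}, $I_j\neq0$, so the algebra $\R(x_0)[x_j]/(I_j)$ has finite dimension over $\R(x_0)$. It is reduced, being a localization of a reduced ring. Hence it is a finite, possibly empty, product of fields. Write $\sigma g_j\equiv g_j^{2m}+\tau$ modulo $I_j$. In a formally real factor the right side is nonzero, so $g_j=\sigma(g_j^{2m}+\tau)/\sigma^2$ is SOS. In any other factor, every element is SOS. Clearing denominators gives a nonzero $d_j\in\R[x_0]$ such that $d_j^2g_j$ is SOS modulo $I_j$.

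\emph{Termination.} Multiply~\eqref{eq:witt} by $\prod_jd_j^2$. Lemma~\ref{lem:null}(b) shows that the nonzero polynomial $q=r\prod_jd_j$ is null. Let $q_j$ be the product of $x_0-c$ over the roots $c$ of $q$ in $X_j$. It vanishes on $V_j\cap\{q=0\}$, so it is null. By~\eqref{eq:star}, the $q_j$ have no common zero other than $0$. Thus $x_0$ is null, and the second part of~\eqref{eq:star} makes every $x_j$ null.
\end{proof}

\subsection{Two further obstructions}

The first obstruction is geometric: two plane cones that meet only at the origin need not be separable by a polynomial.

\begin{example}[Two triangles]
\label{ex:diamond}
On the cliques $\{u,a,b\}$ and $\{a,b,v\}$, take the residuals
\[
 h_1=(u^2+b^2-a^2)(u^2-b),\qquad h_2=4(v^2+b)^2+4a^2-b^2.
\]
\end{example}

\emph{Global problem.} The real zeros of $h_1$ and $h_2$ project onto the cones
\[
 X_1=\{|a|\geq|b|\}\cup\{b\geq0\},\qquad X_2=\{2|a|\leq-b\}.
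\]
These meet only at $a=b=0$, where $u=v=0$. Points of either cone in $[-\frac12,\frac12]^2$ lift to zeros inside the unit box.

\emph{Relaxation.} Apply Lemma~\ref{lem:alternative} with $N=1$, with $C=X_2\cap[-\frac12,\frac12]^2$, and with $\mathcal M$ the probability measures on $X_1\cap[-\frac12,\frac12]^2$. If~\eqref{eq:messages} holds, the lowest nonzero homogeneous part $P$ of $p_1$ is nonnegative on $X_2$ and nonpositive on $X_1$. If its degree is odd, $P$ vanishes on the symmetric set $\{|a|\geq|b|\}$. If its degree is even, $P$ vanishes on $X_2$, because $-X_2\subset X_1$. Either way $P=0$, a contradiction. Lifting measures as before gives, at every order, an optimal solution with $M_\kappa^{\{a,b\}}\succ0$.

The second obstruction is algebraic: a nonnegative coordinate on a surface may have no odd power that is SOS.

\begin{example}[Triangle with a pendant edge]
\label{ex:paw}
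On the cliques $\{u,b,a\}$ and $\{a,v\}$, take the residuals
\[
 h_1=(a+u^2+b^4)(a+b^2+u^4),\qquad h_2=a-v^2.
\]
\end{example}

\emph{Global problem.} Every zero of $h_1$ other than the origin has $a<0$, while $h_2=0$ requires $a\geq0$. Hence the origin is the only zero of $f$.

\emph{Relaxation.} Let $Z=\{h_1=0\}\cap[-\frac12,\frac12]^3$. Let $\mathcal K$ be the cone of functions on $Z$ of the form $\sum_i\omega_ig_i^2$, where $\omega_i\in\{1,1-u^2,1-b^2,1-a^2\}$ and each term has degree at most $2\kappa$. This cone is closed. Indeed, a fixed number of terms suffices, and $\omega_i\geq3/4$ on $Z$. Along a convergent sequence, the restrictions $g_i|_Z$ therefore stay bounded in finite-dimensional spaces.

Let $\mathcal M$ consist of the functionals on $\R[u,b,a]_{2\kappa}|_Z$ that are nonnegative on $\mathcal K$ and satisfy $L(1)=1$. They satisfy~\eqref{eq:feasible} on the first clique, and $L(h_1^2)=0$. Suppose that $p_1(a)$ satisfies~\eqref{eq:messages} with $N=1$ and $C=[0,1]$. Every functional nonnegative on $\mathcal K$ is a limit of positive multiples of elements of $\mathcal M$, as one sees by adding a small point evaluation. Closedness then gives
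\[
 -p_1(a)=\sum_i\omega_ig_i^2\qquad\text{on }Z.
\]
Let $ca^k$ be the lowest term of $p_1$. Its signs on the two sides of zero show that $c>0$ and that $k$ is odd.

Substitute $a=-u^2-b^4$. The lowest homogeneous part of the left side is $cu^{2k}$. Since $\omega_i(0)=1$ and squares cannot cancel, each $g_i$ becomes $\alpha_iu^k$ plus terms of higher degree, with $\sum_i\alpha_i^2=c$. After the substitution $a=-b^2-u^4$, each $g_i$ similarly becomes $\beta_ib^k$ plus terms of higher degree. The two curves $(u,b,a)=(s,\pm s,-s^2-s^4)$ lie on both sheets. Comparing coefficients of $s^k$ along them gives $\alpha_i=\beta_i$ and $\alpha_i=-\beta_i$, which contradicts $c>0$. Hence some $L\in\mathcal M$ is diffuse in $a$. Lifting by $v=\sqrt a$ gives an optimal solution with $M_\kappa^{\{a\}}\succ0$.

\begin{proof}[Proof of Theorem~\ref{thm:classification}]
A single clique is covered by Lemma~\ref{lem:null}(a) and (c), and a star by Proposition~\ref{prop:star}. Consider any other cover.

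Suppose first that some clique $\Delta$ has at least three variables. By connectedness, some $v\notin\Delta$ is adjacent to some $a\in\Delta$. By maximality, $v$ is not adjacent to some $u\in\Delta$. Choose a third variable $b\in\Delta$. The four variables induce the graph of Example~\ref{ex:diamond} if $b$ is adjacent to $v$, and that of Example~\ref{ex:paw} otherwise. If all cliques have two variables, the graph is a tree that is not a star, so it contains the path of Example~\ref{ex:path} as an induced subgraph.

Use the corresponding example on these four variables, and add each remaining variable as a residual. Each clique of the example lies in a clique of the cover. Conversely, each clique of the cover meets the four variables inside a clique of the example. Hence every optimal solution of the example extends to an optimal solution on the cover, by setting the other variables to zero.
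\end{proof}

\section{From functional equations to extraction problems}
\label{sec:transfer}

In Example~\ref{ex:path}, parity reduced extraction to two linear equations in $c_1,c_2$. We now use the same mechanism to impose equations on unknown polynomials.

\subsection{The construction}

Let $Q$ be a positive definite rational quadratic form on $\R^m$, and put $E=\{b:Q(b)=1\}$. Let $S\subset\R^{d-1}$ be a full-dimensional simplex with rational vertices. Its barycentric coordinates form an affine map $\beta:\R^{d-1}\to\R^d$ with $\one^\top\beta=1$ and $\beta\geq0$ on $S$.

\begin{definition}[Functional system]
\label{def:system}
A \emph{functional system} in unknown polynomials $F_1,\ldots,F_N$ on $\R^{d-1}$ consists of equations
\begin{equation}
 \sum_{j=1}^N\varepsilon_{ij}F_j(\varphi_{ij}(b))=0\quad\text{for all }b\in E,\qquad i\in[I],
 \label{eq:system}
\end{equation}
where $\varepsilon_{ij}\in\{-1,0,1\}$ and the $\varphi_{ij}$ are polynomial maps with rational coefficients that send $E$ into $S$. We require:
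\begin{enumerate}[label=(S\arabic*)]
\item each row of $(\varepsilon_{ij})$ contains both $1$ and $-1$;
\item for each $j$, there is an $i$ such that $\varepsilon_{ij}\neq0$ and $\varphi_{ij}(E)$ has nonempty interior.
\end{enumerate}
A solution is \emph{positive} if each $F_j$ can be written as a polynomial in $\beta$ with nonnegative coefficients, and $F_j\circ\varphi_{ij}>0$ on $E$ whenever $\varepsilon_{ij}\neq0$.
\end{definition}

We place equation $i$ on the ellipsoid $iE$. For $\zeta\in\R^m$, define
\[
 \lambda_i(\zeta)=\prod_{i'\in[I]\setminus\{i\}}\frac{Q(\zeta)-i'^2}{i^2-i'^2},\qquad
 \Phi_j(\zeta)=\sum_{i=1}^I\lambda_i(\zeta)\,\varepsilon_{ij}\,\beta\bigl(\varphi_{ij}(\zeta/i)\bigr),
\]
and fix an integer $k_0\geq\max_j\deg\Phi_j$. The \emph{associated problem} has variables $s\in\R$, $\zeta\in\R^m$, and $a_j,u_j\in\R^d$ for $j\in[N]$. Its cliques are
\begin{equation}
 \Gamma_j=\{s,\zeta,a_j\},\qquad\Lambda_j=\{a_j,u_j\},\qquad j\in[N].
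 \label{eq:cover}
\end{equation}
Listing the $\Gamma_j$ first shows that RIP holds, and $B_{\Lambda_j}=a_j$. The residuals of $\Lambda_j$ are the entries of $a_j-u_j\circ u_j$. Those of $\Gamma_j$ are the entries of
\begin{equation}
 h_0=\prod_{i=1}^I\bigl(Q(\zeta)-i^2s^2\bigr),\qquad
 s^{k_0}a_j-s^{k_0+1}\Phi_j(\zeta/s),\qquad
 (\one^\top a_j)\bigl((\one^\top a_j)^2-s^2\bigr).
 \label{eq:residuals}
\end{equation}
Let $V_j$ be the real zero set of~\eqref{eq:residuals}. It contains all points
\begin{equation}
 \zeta=s\,i\,b,\qquad a_j=s\,\varepsilon_{ij}\,\beta(\varphi_{ij}(b)),
 \qquad s\in\R,\ i\in[I],\ b\in E.
 \label{eq:lines}
\end{equation}
Every point of $V_j$ with $s\neq0$ has this form, with $i$ and $b$ determined by $(s,\zeta)$. Every point with $s=0$ satisfies $\zeta=0$ and $\one^\top a_j=0$.

At a common zero of all residuals, each $a_j$ is nonnegative. If $s\neq0$, then (S1) gives a $j$ with $\one^\top a_j=s\varepsilon_{ij}<0$, which is impossible. So $s=0$, and all other variables vanish as well. The associated problem is therefore a least-squares problem.

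\subsection{Solutions and boundary ranks}

\begin{theorem}[Transfer to the optimal face]
\label{thm:transfer}
Consider a functional system and its associated problem.
\begin{enumerate}[label=(\alph*)]
\item If the system has a positive solution, then extraction terminates.
\item Let $\kappa\geq\kappa_0$. If the system has no nonzero solution of degree at most $2\kappa$, then some $L\in\F_\kappa$ is diffuse over $[0,1]^d$ in every $a_j$. On each clique, $L$ is represented by a probability measure on the zeros of the residuals in the box. On $\Lambda_j$, the support of this measure projects onto a set with nonempty interior in the variables $u_j$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $(F_j)$ be a positive solution, and put $g_j(\zeta)=\sum_i\lambda_i(\zeta)\varepsilon_{ij}F_j(\varphi_{ij}(\zeta/i))$. Write each $F_j$ as a polynomial in $\beta$ with nonnegative coefficients. Choose an odd $k$ larger than the degrees of these expressions and of all $g_j$. Multiplying monomials by powers of $\one^\top a$ gives forms $P_j(a)$ of degree $k$ with $P_j\circ\beta=F_j$. They have nonnegative coefficients and are divisible by $\one^\top a$. Put $G_j(s,\zeta)=s^kg_j(\zeta/s)$.

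Since $k$ is odd, at a point~\eqref{eq:lines} we have
\begin{equation}
 P_j(a_j)=s^k\varepsilon_{ij}F_j(\varphi_{ij}(b))=G_j(s,\zeta).
 \label{eq:PG}
\end{equation}
Both $P_j$ and $G_j$ vanish on $V_j\cap\{s=0\}$. Hence $P_j(a_j)-G_j$ is null by Lemma~\ref{lem:null}(a). By~\eqref{eq:system}, $\sum_jG_j$ vanishes on the real zeros of $h_0$, so it is null. The difference $P_j(u_j\circ u_j)-P_j(a_j)$ is null in $\Lambda_j$. Adding these polynomials shows that
\[
 \sum_{j=1}^NP_j(u_j\circ u_j)
\]
is a sum of null polynomials. It is also a positive combination of squared monomials. By Lemma~\ref{lem:null}(b), those monomials are null, and thus each $P_j(a_j)$ is null.

By~\eqref{eq:PG} and positivity, a point of $V_j$ with $P_j(a_j)=0$ has $s=0$ or $\varepsilon_{ij}=0$. Therefore
\[
 q_j(s,\zeta)=s\prod_{i:\,\varepsilon_{ij}=0}\bigl(Q(\zeta)-i^2s^2\bigr)
\]
is null. No row of $(\varepsilon_{ij})$ is zero, so the origin is the only common real zero of $h_0,q_1,\ldots,q_N$. Thus $s$ and $\zeta$ are null. The last residual in~\eqref{eq:residuals} then makes $\one^\top a_j$ null, and the residuals of $\Lambda_j$ make $u_j$ and $a_j$ null. Lemma~\ref{lem:null}(c) applies.

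(b) Choose $\eta>0$ so that the points $(s,\zeta,a_1,\ldots,a_N)$ given by~\eqref{eq:lines} with $|s|\leq\eta$ lie in the unit box. Let $\mathcal M$ consist of the probability measures on this set, and let $C=[0,1]^d$.

Suppose that $p_1,\ldots,p_N$ satisfy~\eqref{eq:messages}. Let $k\in[2\kappa]$ be the lowest degree occurring in any of them, and let $P_j$ be the homogeneous part of $p_j$ of degree $k$. Each $P_j$ is nonnegative on the nonnegative orthant, so $F_j=P_j\circ\beta$ is nonnegative on $S$. Evaluating $\sum_jp_j$ along~\eqref{eq:lines} gives
\[
 s^k\sum_{j=1}^N\varepsilon_{ij}^k\,F_j(\varphi_{ij}(b))+O(|s|^{k+1})\leq0
 \qquad(|s|\leq\eta,\ i\in[I],\ b\in E).
\]
If $k$ is odd, the sum must vanish. Then $(F_j)$ solves the system, so it is zero by hypothesis. If $k$ is even, the sum is nonpositive and its terms are nonnegative. They all vanish, and (S2) again gives $F_j=0$ for all $j$. By homogeneity, all $P_j$ are zero in both cases, contrary to the choice of $k$.

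Lemma~\ref{lem:alternative} now gives a measure in $\mathcal M$ that is diffuse in every $a_j$. Use its marginals on the cliques $\Gamma_j$. By~\eqref{eq:mixing}, the moments of $a_j$ are also those of a measure on $[0,1]^d$ whose support has nonempty interior. Lift that measure to $\Lambda_j$ by taking entrywise square roots. These measures agree on the overlaps through degree $2\kappa$ and define the required $L$.
\end{proof}

\begin{corollary}[Quartic version]
\label{cor:quartic}
From a functional system one can compute a quartic least-squares problem on an RIP cover with $N+1$ cliques, including $\Lambda_1,\ldots,\Lambda_N$, for which Theorem~\ref{thm:transfer} holds with $\kappa_0=2$. The cover depends only on $m$, $d$, $N$, $I$, and $k_0$.
\end{corollary}

\begin{proof}
Merge $\Gamma_1,\ldots,\Gamma_N$ into one clique. Add to it a variable for each monomial in its variables of degree between $2$ and $\max\{2I,k_0+1,3\}$. Define each new variable by a quadratic residual, as the product of two variables of smaller degree. Replace~\eqref{eq:residuals} by the corresponding linear expressions.

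The zero set in the merged clique is the graph of the monomial map over the old zero set. The old residuals are therefore null, and the proof of (a) shows that all old variables are null. The new ones are then null by Lemma~\ref{lem:null}(a). The monomial map preserves the unit box, so the measures in (b), whose construction is valid for every $\kappa$, lift to this graph.
\end{proof}

\section{Undecidability of extraction}
\label{sec:undecidable}

In this section, we encode computation in functional systems in two ways. The first keeps the cliques small (\S\ref{subsec:counter}), and the second keeps the cover fixed (\S\ref{subsec:diophantine}). We draw the consequences in \S\ref{subsec:consequences}.

\subsection{Counter machines and univariate unknowns}
\label{subsec:counter}

A two-counter machine has finitely many labels, each carrying one instruction. An instruction either halts, or increments a counter and jumps, or tests a counter. A test decrements the counter and jumps if it is positive, and takes a second jump otherwise. The halting problem for Turing machines reduces to that for two-counter machines started with both counters zero~\citep{minsky1967}.

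\begin{proposition}
\label{prop:counter}
From a two-counter machine one can compute a functional system with $m=d=2$ that has a positive solution if the machine halts, and only the zero solution otherwise.
\end{proposition}

\begin{proof}
\emph{Encoding.} Name the counters by the primes $c\in\{2,3\}$. If they hold $i$ and $j$ after $\tau$ steps, record this by $k=2^i3^j5^\tau$. An increment sends $k$ to $5ck$. A test sends $k$ to $5k/c$ if $c\mid k$, and to $5k$ otherwise. Regard the jumps as edges between labels, and add an edge $*$ that enters the initial label.

Let $T_k$ be the Chebyshev polynomials and put $W_k=1-T_k$. The $W_k$ with $k\geq1$ form a basis of the polynomials that vanish at $1$. They are nonnegative on $S=[-1,1]$ and satisfy $W_k\circ T_r=W_{kr}$. Define
\[
 (R_cP)(\vartheta)=\sum_{r=0}^{c-1}P\bigl(\cos(\vartheta+2\pi r/c)\bigr).
\]
Then $R_cW_k=c-c\cos k\vartheta$ if $c\mid k$, and $R_cW_k=c$ otherwise. For $P(1)=0$, the function $R_cP$ is thus constant exactly when $P$ involves no $W_k$ with $c\mid k$.

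\emph{Equations.} For each edge $e$, take an unknown polynomial $P_e(\xi)$ with $P_e(1)=0$. Let $Y_q$ be the sum of the $P_e$ over the edges entering label $q$. Impose
\begin{equation}
 P_*(\xi)+P_*(0)=2P_*(\xi/2).
 \label{eq:start}
\end{equation}
If $q$ increments $c$ and leaves by edge $e$, impose
\begin{equation}
 P_e(\xi)=Y_q(T_{5c}(\xi)).
 \label{eq:increment}
\end{equation}
If $q$ tests $c$, leaving by $e$ after a decrement and by $e'$ otherwise, impose
\begin{equation}
 P_e(T_c(\xi))+P_{e'}(\xi)=Y_q(T_5(\xi)),\qquad
 (R_cP_{e'})(\vartheta)=(R_cP_{e'})(0).
 \label{eq:test}
\end{equation}

\emph{Solutions.} Equation~\eqref{eq:start} says that $P_*$ is affine, so $P_*=\lambda W_1$ with $\lambda=P_*(0)$. Write $Y_q=\sum_k\mu_kW_k$. Equation~\eqref{eq:increment} says that $P_e=\sum_k\mu_kW_{5ck}$, and~\eqref{eq:test} says that
\[
 P_e=\sum_{c\mid k}\mu_kW_{5k/c},\qquad P_{e'}=\sum_{c\nmid k}\mu_kW_{5k}.
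\]
Each term thus moves as the machine does, and the exponent of $5$ in its index increases by one. Let $k_\tau$ be the code after $\tau$ steps of the run, and let $e_\tau$ be the edge used in step $\tau$, with $k_0=1$ and $e_0=*$. By induction on $\tau$, the only term in any $P_e$ whose index has $5$-adic valuation $\tau$ is $\lambda W_{k_\tau}$, which occurs in $P_{e_\tau}$. There is no such term if the run has fewer than $\tau$ steps.

A polynomial has finitely many terms. An infinite run therefore forces $\lambda=0$, and then all $P_e$ vanish. A finite run gives the solution $P_e=\sum_{\tau:\,e_\tau=e}W_{k_\tau}$, with $\lambda=1$ and $P_e\geq0$ on $S$.

\emph{Normal form.} Pass to the unknowns $F_e=P_e+P_*(0)$. That is, substitute $F_e(\cdot)-F_e(1)$ for $P_e(\cdot)$ and add the equations $F_e(1)=F_*(0)-F_*(1)$ for all edges. This gives a linear bijection between the solutions, and every equation now has terms of both signs. For a finite run, $F_e\geq1$ on $S$. A polynomial strictly positive on a simplex has nonnegative coefficients in some barycentric expression~\citep{polya1928}, so this solution is positive.

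Take $Q(b)=b_1^2+3b_2^2$, and parametrize $E$ by $b_1=\xi=\cos\vartheta$ and $\sqrt3\,b_2=\sin\vartheta$. Then
\[
 \cos(\vartheta+\pi)=-b_1,\qquad\cos(\vartheta\pm2\pi/3)=-\tfrac12b_1\mp\tfrac32b_2.
\]
All arguments are therefore rational polynomials in $b$ with values in $S$. Finally, expand integer multiples into repeated terms. Replace each unknown by at least two copies, enough that no copy occurs twice in an equation, and tie the copies by equations $F(b_1)-F'(b_1)=0$. The resulting system has the form~\eqref{eq:system} and satisfies (S1) and (S2).
\end{proof}

\subsection{Diophantine equations and three unknowns}
\label{subsec:diophantine}

The second encoding starts from the reduction of Diophantine equations to linear difference equations by \citet{abramov2012}.

\begin{proposition}
\label{prop:diophantine}
From $D\in\mathbb Z[\alpha_1,\ldots,\alpha_r]$ of degree at most $\delta$, one can compute a functional system with $N=3$ for which $m$, $d$, $I$, and an admissible $k_0$ depend only on $r$ and $\delta$. If $D$ has a zero in $\N^r$, the system has a positive solution. Conversely, a nonzero solution of degree $k$ implies that $D$ has a zero $\alpha\in\N^r$ with $|\alpha|<k$.
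\end{proposition}

\begin{proof}
On polynomials in $\xi\in\R^r$, define $(\Theta_ig)(\xi)=\xi_i\bigl(g(\xi+e_i)-g(\xi)\bigr)$, where $e_i$ is a coordinate vector. The polynomials
\[
 \psi_\alpha(\xi)=\prod_{i=1}^r\xi_i(\xi_i+1)\cdots(\xi_i+\alpha_i-1),\qquad\alpha\in\N^r,
\]
have leading terms $\xi^\alpha$, form a basis, and satisfy $\Theta_i\psi_\alpha=\alpha_i\psi_\alpha$. Hence the kernel of $D(\Theta)$ is spanned by the $\psi_\alpha$ with $D(\alpha)=0$. With $G=\{\gamma\in\N^r:|\gamma|\leq\delta\}$, expand
\[
 (D(\Theta)g)(\xi)=\sum_{\gamma\in G}c_\gamma(\xi)\,g(\xi+\gamma),
\]
where the $c_\gamma$ are integer polynomials of degree at most $\delta$.

Let $w,w'\in\R^G$, let $\mathbf e_\gamma$ be the coordinate vectors of $\R^G$, and put $c=(c_\gamma)$. Impose on an unknown polynomial $F(\xi,w)$ the equations
\begin{equation}
\begin{aligned}
 F(\xi,w+w')&=F(\xi,w)+F(\xi,w'),\\
 F(\xi,\mathbf e_\gamma)&=F(\xi+\gamma,\mathbf e_0)\qquad(\gamma\in G),\\
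 F(\xi,w+c(\xi))&=F(\xi,w).
\end{aligned}
\label{eq:diophantine}
\end{equation}
Here $(\xi,w,w')$ ranges over the closed unit ball centered at $(2\one,M\one,M\one)$, where the integer $M$ exceeds $1+|c_\gamma|$ on $[1,3]^r$ for all $\gamma$. This ball is a rational affine image of the unit sphere $E$ in one more dimension. All arguments of $F$ lie in the simplex $S=\{(\xi,w)\geq0:\one^\top\xi+\one^\top w\leq M'\}$ for a computable integer $M'$.

Since the equations are polynomial, they hold on the ball exactly when they hold everywhere. The first makes $F$ linear in $w$. The second then gives $F=\sum_\gamma w_\gamma\,g(\xi+\gamma)$ for a polynomial $g$, and the third becomes $D(\Theta)g=0$. This proves the statement about degrees. If $D(\alpha)=0$, take $g=\psi_\alpha$. Then $F$ has nonnegative coefficients. It is positive at every argument in~\eqref{eq:diophantine}, because the first component is at least $\one$ and the second is nonnegative and nonzero.

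Each equation has at most three terms. Use three copies of $F$, tied by $F_1(\xi,w)=F_2(\xi,w)$ and $F_1(\xi,w)=F_3(\xi,w)$. This gives the form~\eqref{eq:system}, with (S1) and (S2). All maps $\varphi_{ij}$ have degree at most $\max\{1,\delta\}$.
\end{proof}

\begin{example}[Termination after a long delay]
Take $D=\alpha_1^2-61(\alpha_2+1)^2-1$. The least positive solution of the Pell equation $X^2-61Y^2=1$ is $(1766319049,\,226153980)$. Proposition~\ref{prop:diophantine} and Corollary~\ref{cor:quartic} give a quartic problem on four cliques in which $B_{\Lambda_1}$ has nine variables. It is value exact at order two, and extraction terminates. Nevertheless, for every order $2\leq\kappa\leq9\cdot10^8$, some optimal block on this boundary is positive definite.
\end{example}

\subsection{Consequences for the extendability certificates}
\label{subsec:consequences}

\begin{theorem}[Halting and boundary rank]
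\label{thm:main}
There is an algorithm that converts a Turing machine into a least-squares problem with rational coefficients, an RIP cover, and a selected clique $\Delta$, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item If the machine halts, extraction terminates.
\item If it does not halt, then at every order $\kappa\geq\kappa_0$ some $L\in\F_\kappa$ has $M_\kappa^{B_\Delta}(L)\succ0$. Moreover, no block on $\Delta$ of maximum rank over $\F_\kappa$ is simplicially regular, or flat at any $t\in[\kappa]$.
\end{enumerate}
The algorithm can be chosen to meet either one of the following requirements.
\begin{enumerate}[label=(\Alph*)]
\item Every clique has at most five variables, and $|B_\Delta|=2$.
\item The objective is quartic, and the cover has four cliques and does not depend on the machine.
\end{enumerate}
\end{theorem}

\begin{proof}
For (A), apply Theorem~\ref{thm:transfer} to the system of Proposition~\ref{prop:counter}. The cliques~\eqref{eq:cover} have $1+m+d=5$ and $2d=4$ variables.

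For (B), we use the Davis--Putnam--Robinson--Matiyasevich theorem~\citep{matiyasevich1993}. It provides one integer polynomial $D(\iota;\alpha_1,\ldots,\alpha_r)$ such that the machine with index $\iota$ halts exactly when $D(\iota;\cdot)$ has a zero in $\N^r$. Apply Proposition~\ref{prop:diophantine} and Corollary~\ref{cor:quartic} to $D(\iota;\cdot)$.

In both cases, select $\Delta=\Lambda_1$. This gives (a) and the first claim of (b). For the remaining claims, let $A$ be a block on $\Delta$ of maximum rank. Its kernel is contained in the kernel of every optimal block~\citep[Lemma~6]{sun2026}. By the support statement in Theorem~\ref{thm:transfer}(b), every $q\in\ker A$ therefore satisfies
\begin{equation}
 q(u\circ u,u)=0\qquad\text{for all }u\in\R^d.
 \label{eq:kernel}
\end{equation}
Let $a$ be the first coordinate of $a_1$. Flatness at $t$ would place $a^t-g$ in $\ker A$ for some $g$ of degree less than $t$. After the substitution in~\eqref{eq:kernel}, these two terms have degree $2t$ and at most $2t-2$, so they cannot cancel.

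By~\eqref{eq:kernel}, the range of $A$ also contains that of $A_\kappa^\Delta(u\circ u,u)$ for every $u$. Subtracting a small multiple of this matrix from $A$ preserves positive semidefiniteness. The minimal face of $A$ thus contains infinitely many rank-one rays. They are extreme, so the face is not simplicial.
\end{proof}

\begin{corollary}[Undecidability]
\label{cor:undecidable}
For rational least-squares problems with RIP, none of the following is decidable:
\begin{enumerate}[label=(\roman*)]
\item whether extraction terminates;
\item whether the boundary block of a given clique has rank one over $\F_\kappa$ for some $\kappa$;
\item whether a block of maximum rank on a given clique is flat for some $\kappa$, or whether it is simplicially regular for some $\kappa$;
\item whether all optimal atoms of a given clique are globally extendable for some $\kappa$, even when all its optimal blocks are known to be simplicially regular of rank at most two.
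\end{enumerate}
This holds for cliques of at most five variables, and for quartic objectives on a fixed cover. In both classes, no computable function of the input bounds the first order at which extraction terminates, among the problems for which it does.
\end{corollary}

\begin{proof}
The block of evaluation at the origin is flat and simplicially regular, so (i)--(iii) follow from Theorem~\ref{thm:main}. For (iv), apply Lemma~\ref{lem:ghost} to the first coordinate $a$ of $a_1$, which adds two cliques of size two. A functional diffuse in $a_1$ is diffuse in $a$, since coordinate projections are open maps. Hence the atom $(1,1)$ disappears at some order exactly when the machine halts.

For fixed $\kappa$, the statement that $\F_\kappa$ is a single point is a first-order sentence over $\R$, so it is decidable~\citep{tarski1951}. A computable bound on the order would therefore decide (i).
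\end{proof}

\paragraph{Stronger local relaxations.}
The solutions in Theorem~\ref{thm:transfer}(b) come from local probability measures, and adding valid constraints preserves termination. Theorem~\ref{thm:main} therefore remains true if~\eqref{eq:feasible} is strengthened by products of the box constraints, or by requiring a representing measure on every clique. One can also impose the residuals as equality constraints and minimize $-\|x\|^2$. The resulting sparse hierarchy, with any of these strengthenings, reaches the value $0$ exactly when the machine halts, although the feasible set is a single point.

\section{Conclusion}

Value exactness, a unique minimizer, and RIP do not ensure that the certificates for global extendability ever apply. For least-squares problems, single cliques and stars of two-variable cliques are the only connected RIP covers that provide this guarantee. In general, eventual success is undecidable, and the required order cannot be bounded by computation from the data.

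Our examples have singular Hessians at the minimizer, so they make no claim about generic problems. The undecidability constructions also use clique trees that branch. Example~\ref{ex:path} shows that extraction can fail on a chain, but we do not know whether termination is decidable for chains.

\appendix
\section{Related work}
\label{app:related}

\paragraph{Termination of dense extraction.}
\citet{llr2008} showed that moment matrices of maximum rank eventually recover the real radical of a system with finitely many real solutions. \citet{nie2013} related finite convergence to flat truncation under a genericity assumption. \citet{baldi2025} characterized flat truncation through the support of a quadratic module; with inequality constraints, their condition can fail even in the dense setting. The class~\eqref{eq:ls} excludes dense failures, so every failure in this paper is due to sparsity.

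\paragraph{Sparse extraction.}
\citet{nie2026} characterize tightness of the sparse hierarchy and prove it under RIP when each local equality variety is finite. In our examples, only the global variety is finite. The rank conditions of \citet{nie2026} and \citet{fantuzzi2025} involve all cliques. Those of \citet{sun2026}, which use the simplicial regularity of \citet{kang2026}, involve one. The two-point block in Lemma~\ref{lem:ghost} is modeled on \citet[Example~6]{sun2026}, where the order is two and RIP fails.

\paragraph{Complexity of hierarchies.}
\citet{vargas2026} proved that deciding finite convergence of the dense hierarchy is NP-hard. \citet{fanizza2025} used undecidability to show that the noncommutative NPA hierarchy need not attain its limit. These results concern optimal values. In Theorem~\ref{thm:main}, the variables commute, the first relaxation already has the correct value, and the undecidable property concerns the optimal face.

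\paragraph{Origins of the constructions.}
Parity obstructions to polynomial separation, as in Example~\ref{ex:diamond}, go back to \citet{mostowski1976}. Separation of two semialgebraic sets was shown to be decidable by \citet{acquistapace1999}, whereas~\eqref{eq:messages} asks for a separating polynomial that is a sum of functions of separate groups of variables. Example~\ref{ex:paw} is a local analogue of the stubborn polynomials studied by \citet{stubborn2026}, which are nonnegative but have no odd power that is SOS. Storing counters as exponents of primes follows \citet{minsky1967} and \citet{conway1972}, and describing an arithmetic iteration by functional equations follows \citet{berg1994}. The difference operator in Proposition~\ref{prop:diophantine} is that of \citet{abramov2012}. To our knowledge, the classification in Theorem~\ref{thm:classification} and the transfer of such equations to optimal faces in Theorem~\ref{thm:transfer} are new.

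\end{document}
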